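\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\poly}{\mathsf P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\,\mathrm d}
\numberwithin{equation}{section}

\title{Polynomial-time control of the drift and volatility of elliptic Hawkes jump-diffusions with bounded measurable kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

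\begin{document}
\maketitle

\begin{abstract}
We bound the cost of solving control problems for jump-diffusions driven by a Hawkes process whose kernel is only bounded and measurable. The horizon and the dimension are fixed, the coefficients are Lipschitz, the diffusion is uniformly elliptic, and the drift, the volatility and the outward jumps are bounded. The intensity may be unbounded. Suppose that the action enters the drift and the volatility but not the jumps, and that the excitation left by an event is determined by its time and mark. Then a randomized algorithm computes the value and a control to accuracy $\eps$ with $\eps^{-C}$ operations, where $C$ depends on the kernel only through its bound. In dimension one and with finitely many actions, the jump sizes and the excitation may also depend on the state and the action, and the value is computed with $\eps^{-C\log\log(1/\eps)}$ operations. By contrast, in an explicit problem of the first kind, finite-state approximations of the memory need superpolynomially many states for every $C^1$ kernel that is not an exponential polynomial.
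\end{abstract}

\section{Introduction and preliminary results}\label{sec:prelim}
\subsection{Introduction}

Neurons spike, prices crash and insurers receive claims. In each case a quantity that otherwise moves continuously is hit by events, and the events influence one another. The usual model for this influence is the Hawkes process \cite{hawkes} or its nonlinear extension \cite{bm}. Coupling it with a controlled diffusion gives, informally,
\begin{equation}\label{eq:intro}
\begin{cases}
\mathrm dX_t=\mu(t,X_t,\alpha_t)\d t+\sigma(t,X_t,\alpha_t)\d W_t+\gamma(t,X_{t-},\alpha_t)\d N_t,\\
\lambda_t=\lambda_\infty(t,X_{t-})+\psi\big(\int_0^{t-}\phi(t-r)\nu(r,X_{r-},\alpha_r)\d N_r\big),
\end{cases}
\end{equation}
where $N$ counts the events, $\lambda$ is its intensity, $\alpha$ is the control and $\phi$ is the \emph{kernel}.

For an exponential kernel, one extra variable makes the system Markov and dynamic programming applies, see A\"it-Sahalia and Hurd \cite{ah} and Bensoussan and Chevalier-Roignant \cite{bc}. Delays, refractory periods and power laws call for other kernels, and then the whole past matters.

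The standard remedy is to replace $\phi$ by a sum of $n$ exponentials, which adds $n$ variables to the state. Jusselin \cite{jusselin} does this in market making. Khabou and Talbi \cite{kt} prove that the values converge for \eqref{eq:intro} with bounded integrable kernels. They single out the dimension of the approximating problem as the remaining computational obstacle, and suggest neural networks. Bielecki, Mastrolia and Yan \cite{bmy} combine the approximation with reinforcement learning. To our knowledge, none of these methods has a proven cost that is polynomial in $1/\eps$, where $\eps$ is the accuracy. A grid has a size exponential in $n$, and $n$ grows as $\eps\to0$. This leaves open whether the control problem itself is tractable.

Multilevel Picard methods \cite{ehjk,hjknw,gjw} have polynomial cost for many high-dimensional semilinear equations, including equations with jumps \cite{nw}. A controlled volatility, however, makes the equation fully nonlinear. There are versions for discrete-time Bellman equations \cite{bjkk,bel1,bel2}, but their bounds are not polynomial in the number of time steps or in the effective horizon. So they give no polynomial bound after a time discretization.

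Here we prove tractability for two classes of problems. The horizon and the dimension of $X$ are fixed. The coefficients are Lipschitz, $\mu$, $\sigma$, $\nu$ and $\lambda_\infty$ are bounded, $\sigma\sigma^\top$ is uniformly positive definite, and a jump increases $|X|$ by a bounded amount. The kernel is any bounded Borel function. The function $\psi$ may be unbounded, and no stability condition is imposed.
\begin{itemize}
\item Suppose that the action does not enter $\gamma$, and that neither the action nor the state enters $\nu$. Then the value and an $\eps$-optimal control are computed with $\eps^{-C}$ operations, uniformly over kernels with a given bound (Theorem \ref{thm:main}). For bounded rewards, the jumps may be controlled too, by a separate randomized response with a strongly convex cost.
\item Suppose that $X$ is scalar and that there are finitely many actions. Then $\mu,\sigma,\gamma,\nu$ may all depend on the state and the action, and the value is computed with $\eps^{-C\log\log(1/\eps)}$ operations (Theorem \ref{thm:joint}).
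\item Tabulating the memory cannot give the first result. In an explicit problem of the first class, an $\eps$-optimal controller needs superpolynomially many memory states for every $C^1$ kernel that is not an exponential polynomial (Theorem \ref{thm:lower}).
\end{itemize}

We keep the exact list of past events. Between two events the value solves a Bellman equation in $(t,x)$ alone, with a source term given by the values after the next event. Such decompositions are classical, see Pham \cite{pham}. We solve these equations on a grid and sample their sources by the multilevel Picard principle. The difficulty is that a nonsmooth equation can turn centered noise into a bias of the same size. Our main observation is that, by the Krylov--Safonov estimate, the \emph{error} at each level has a H\"older norm comparable to its size. The noise passed to the next level is therefore rough in time only. It can be removed by subtracting a smoothed time primitive, a device familiar from pathwise viscosity solutions \cite{ls}. The scalar result uses instead the Cordes--Campanato contraction, applied to Bellman equations by Smears and S\"uli \cite{ss}. That strongly convex costs help Monte Carlo planning was shown in discrete time by Grill et al.\ \cite{grill}.

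These are complexity results: the exponent $C$ is large, and we make no claim about practical speed. Degenerate problems, such as the portfolio example of \cite{kt}, are not covered. We do not know whether the factor $\log\log(1/\eps)$ can be removed.

The rest of Section \ref{sec:prelim} sets up the model. Section \ref{sec:cont} gives the continuity estimate behind the method, and Section \ref{sec:main} the algorithm and the main results. Section \ref{sec:markov} draws consequences for Markov approximations. Section \ref{sec:proofs} proves the main results, and Appendices \ref{sec:lemmata} and \ref{sec:other} collect the auxiliary arguments.

\medskip\noindent\textbf{Notations.} The accuracy is $\eps\in(0,1/3]$. Constants $C$ depend only on the parameters $(d,J,A,K,T)$ introduced below, and not on the small constant $\eta$ of Lemma \ref{lem:norm}. The symbol $\poly$ stands for a bound of the form $\eps^{-C'}$, where $C'$ may also depend on $\eta$. Both may change from line to line. We set $p=d+1$ and write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. With $2\kappa\in(0,1]$ the Krylov--Safonov exponent recalled in Appendix \ref{sec:lemmata}, a random function $u$ on $\R^d$ has the norm
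$$\|u\|_\cH=\sup_x\|u(x)\|_p+\sup_{x\ne x'}\frac{\|u(x)-u(x')\|_p}{|x-x'|^\kappa}.$$
For deterministic $u$ this is the usual $C^\kappa$ norm.

\subsection{Preliminary results}

Fix $T>0$ and integers $d,J\ge1$. The action set $A$ is a finite subset or a cube of a Euclidean space, and $\Delta$ is the set of probability vectors on $\{1,\dots,J\}$. Let $m$ be a probability measure on $\R$. Our filtration is generated by three independent objects: a $d$-dimensional Brownian motion $W$, a Poisson measure $\Pi$ on $[0,T]\times\R_+\times\R\times[0,1]$ with intensity $\mathrm dt\d\theta\,m(\mathrm dy)\d u$, and a sequence of random numbers available at time $0$.

A \emph{history} $h$ is a finite list of pairs $(t_i,z_i)$ of times and amplitudes, and $h\oplus(t,z)$ is the list with one more pair. Set
$$\lambda_h(t,x,y)=\pi(t,x,y)\Big[\lambda_\infty(t,x)+\psi\Big(\sum_{t_i<t}\phi(t-t_i)z_i\Big)\Big].$$
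The weight $\pi$ lets the law of the marks depend on the state.

A \emph{control} consists of a predictable action $\alpha_t\in A$ and a predictable response $\beta_t(y)\in\Delta$. The pair $(X,H)$ starts from $(x_0,\emptyset)$. Between events, $H$ is constant and
\begin{equation}\label{eq:diff}
\mathrm dX_t=\mu(t,X_t,\alpha_t)\d t+\sigma(t,X_t,\alpha_t)\d W_t.
\end{equation}
An atom $(t,\theta,y,u)$ of $\Pi$ is an \emph{event} if $\theta\le\lambda_{H_{t-}}(t,X_{t-},y)$. In that case $u$ is used to draw $j$ with law $\beta_t(y)$, and
$$X_t=X_{t-}+\gamma_j(t,X_{t-},\alpha_t,y),\qquad H_t=H_{t-}\oplus\big(t,\nu_j(t,X_{t-},\alpha_t,y)\big).$$
The control problem is
\begin{equation}\label{eq:problem}
V_0=\sup_{\alpha,\beta}\E\Big[\int_0^Tf(t,X_t,\alpha_t)\d t+g(X_T)-\sum_{\text{events}}c(\beta_t(y))\Big].
\end{equation}
The \emph{loss} of a control is the value minus its expected reward. When $J=1$ there is no response to choose. If moreover $\pi=1$, $\gamma_1=y\gamma(t,x,a)$ and $\nu_1=b(y)\nu(t,x,a)$, this is the problem of \cite[Section 4.1]{kt}.

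\begin{Assumption}\label{ass:data}
All data are Borel, and for some $K\ge1$:
\begin{enumerate}
\item[(i)] $\mu,\sigma,f,g$ are $K$-Lipschitz in all variables, $\sigma\sigma^\top\ge K^{-1}\mathrm{Id}$, and $|\mu|$, $|\sigma|$, $|f(t,0,a)|$, $|g(0)|$, $|x_0|\le K$.
\item[(ii)] $|\phi|\le K$, and $\psi\ge0$ is $K$-Lipschitz with $\psi(0)\le K$.
\item[(iii)] $\pi,\lambda_\infty,\nu_j,\gamma_j$ are $K$-Lipschitz in $x$, with $\pi,\lambda_\infty,|\nu_j|\in[0,K]$ and $|x+\gamma_j|\le|x|+K$.
\item[(iv)] $c:\Delta\to[0,K]$ is continuous, $\min c=0$, and $c-|\cdot|^2/(2K)$ is convex. If $J\ge2$, then $|f|,|g|\le K$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{ass:cases}
We are in one of the following cases.
\begin{enumerate}
\item The $\gamma_j$ do not depend on $a$, and the $\nu_j$ depend on neither $x$ nor $a$.
\item We have $d=J=1$, and $A$ is finite.
\end{enumerate}
\end{Assumption}

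Both assumptions are in force from now on. After $k$ events the intensity is at most $C(1+k)$. So the process can be built from one event to the next, and the number of events $N_t$ is dominated by a linear birth process. Uniformly over controls,
\begin{equation}\label{eq:tail}
\PP[N_T\ge k]\le e^{-k/C}.
\end{equation}

Cost is counted in the real-number model. One \emph{operation} is an arithmetic operation, a comparison, an integer part, an elementary function, a draw from $m$ or from the uniform or Gaussian law, or an evaluation of one of the data at a point. The data include $\phi$, as well as
$$G(q)=\max_{\beta\in\Delta}\{\beta\cdot q-c(\beta)\},\qquad q\in\R^J,$$
and its maximizer $\nabla G(q)$. By (iv), $G(0)=0$, $|G(q)-G(q')|\le\max_j|q_j-q_j'|$, and $\nabla G$ is $K$-Lipschitz. For $J=1$ we have $G(q)=q$.

We first trade a large intensity for a long horizon.

\begin{Lemma}\label{lem:norm}
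Let $\eta\in(0,1)$. After truncation, periodization and a parabolic change of variables, solving \eqref{eq:problem} to accuracy $\eps$ reduces to solving to accuracy $\eps/2$ a problem of the same form, with horizon $\bar T\le C\eta^{-2}\log(1/\eps)$, in which:
\begin{enumerate}
\item[(a)] the data are periodic in each coordinate of $x$, with period at most $\poly$, and the Lipschitz constants and the bounds on $\sigma,\phi,\pi,\nu_j$ are as in Assumption \ref{ass:data};
\item[(b)] $|\mu|\le\eta$, and every $\lambda_h$ is bounded by $\eta$ and $\eta$-Lipschitz in $x$;
\item[(c)] $\bar v:=1+\|g\|_\infty+(1+\bar T)\|f\|_\infty$ is at most $\poly$, and at most $C$ if $J\ge2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix \ref{sec:pfnorm}.
\end{proof}

We call this the \emph{normalized problem}. The notation below and Section \ref{sec:cont} refer to it. Note that $e^{C\bar T}\le\poly$.

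A \emph{source} is a bounded Borel function $s(t,x,a)$ that is periodic and continuous in $x$, and independent of $a$ in case 1. Let $\bar X$ solve \eqref{eq:diff} from $(t,x)$ without jumps, and define the value of the \emph{jump-free problem}
$$\cS[s](t,x)=\sup_\alpha\E\Big[\int_t^{\bar T}(f+s)(r,\bar X_r,\alpha_r)\d r+g(\bar X_{\bar T})\Big].$$
We write $\cS^0$ for the same operator with $f=g=0$. For a family $u=(u_h(t,x))_h$ set
\begin{equation}\label{eq:Phi}
\Phi[u](h,t,x,a,y)=\lambda_h(t,x,y)\,G\Big(\big(u_{h\oplus(t,\nu_j)}(t,x+\gamma_j)-u_h(t,x)\big)_{j\le J}\Big),
\end{equation}
with $\gamma_j,\nu_j$ evaluated at $(t,x,a,y)$. In case 1 we drop the argument $a$.

\begin{Proposition}\label{prop:cascade}
The value $v_h(t,x)$ of the normalized problem started from $(x,h)$ at time $t$ satisfies
$$v_h=\cS[s_h],\qquad s_h(t,x,a):=\int\Phi[v](h,t,x,a,y)\,m(\mathrm dy).$$
Moreover $|v_h|\le\bar v$, $\|v_h(t)\|_\cH\le C\bar v$ and $\|s_h(t,\cdot,a)\|_\cH\le\poly$.
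\end{Proposition}
\begin{proof}
See Section \ref{sec:pfcascade}.
\end{proof}

\section{Continuity with respect to the source}\label{sec:cont}

In this section we are in case 1. A sampled source is not pointwise close to the true one: only its time integrals are. The next theorem shows that this suffices when the perturbation is H\"older in space. It is essential that the bound is linear in the size of the perturbation. Given $t$, put
$$I_k=[t+k,t+k+1)\cap[t,\bar T),\qquad k\ge0.$$

\begin{Theorem}\label{thm:cont}
There is $Q\ge2$, depending only on $d$ and $K$, with the following property. Let $s$ be a source and let $\xi_i$ be finitely many random sources, all independent of $a$. Suppose that $\xi_i$ vanishes outside $I_{k_i}$ and that, for numbers $a_i\ge0$ and $\delta_i\in(0,1]$,
$$\sup_r\|\xi_i(r)\|_\cH\le a_i,\qquad\sup_{r,x}\Big\|\int_r^{\bar T}\xi_i(r',x)\d r'\Big\|_p\le a_i\delta_i.$$
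Then
$$\Big\|\cS\Big[s+\sum_i\xi_i\Big](t)-\cS[s](t)\Big\|_\cH\le\sum_iQ^{k_i+1}a_i\,\delta_i^{\kappa/4}.$$
The same bound holds for $\cS^0$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:pfcont}.
\end{proof}

For $\delta_i=1$ the second hypothesis follows from the first. In the other direction, errors in the values give small errors in the source, in the same norm.

\begin{Proposition}\label{prop:jump}
In case 1, fix $(h,r,y)$. Suppose that the random functions $U_{h'}(r)$ satisfy $\|U_{h'}(r)-v_{h'}(r)\|_\cH\le e$ for $h'=h$ and for $h'=h\oplus(r,\nu_j(r,y))$, $j\le J$. Then
$$\big\|(\Phi[U]-\Phi[v])(h,r,\cdot,y)\big\|_\cH\le C\eta e.$$
\end{Proposition}
\begin{proof}
See Appendix \ref{sec:pfjump}.
\end{proof}

\section{The multilevel approximation of the control problem}\label{sec:main}
\subsection{Control of the drift and the volatility}

Consider the normalized problem in case 1, and let $M=\lceil4^{8/\kappa}\rceil$. For a level $n\in\mathbb Z$, a history $h$ and a time $t$, we define a random function $U_n(h,t)$ of $x$ that estimates $v_h(t)$. For $n\le0$ it is zero. For $n\ge1$ it is computed as follows.
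\begin{enumerate}
\item For each nonempty $I_k$ and each $1\le l\le n-k-1$, cut $I_k$ into $M^{n-k-l}$ equal intervals. For each such interval $I$, draw $r$ uniformly in $I$ and $y$ from $m$, and form
$$D_{l,I}=\Phi[U_l](h,r,\cdot,y)-\Phi[U_{l-1}](h,r,\cdot,y).$$
This takes $J+1$ recursive calls at each of the levels $l$ and $l-1$. Every draw and every call uses fresh random numbers.
\item Set $\hat s(r,x)=\sum_{l,I}\one_I(r)D_{l,I}(x)$.
\item Solve the jump-free problem with source $\hat s$ on a grid. Return a periodic piecewise multilinear function $U_n(h,t)$ within $2^{-n-1}$ of $\cS[\hat s](t)$ in the $C^\kappa$ norm.
\end{enumerate}
Thus accurate calls are few, and they concern the near future. The kernel is only evaluated at random points, so it needs no regularity.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:data} and case 1 of Assumption \ref{ass:cases} hold. There is $C=C(d,J,A,K,T)$ such that, for every $\eps\in(0,1/3]$:
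\begin{enumerate}
\item[(i)] a randomized algorithm computes $\hat V$ with $\E|\hat V-V_0|^2\le\eps^2$ in at most $\eps^{-C}$ operations;
\item[(ii)] a randomized controller, which observes $X$ and the events, has loss at most $\eps$ and uses an expected number of at most $\eps^{-C}$ operations on $[0,T]$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section \ref{sec:pfmain}.
\end{proof}

No concavity in the action is assumed, and the optimal action may be discontinuous or non-unique.

\begin{Remark}
A response with $\gamma_j=\nu_j=0$ cancels the event, so case 1 includes control of the intensity by thinning. It also includes a state-dependent amplitude $\nu(t,x)Y$, if $\nu$ is Lipschitz in $x$ with values in $[1/K,K]$ and $Y$ has a Lipschitz density with compact support. One takes the amplitude as the mark, $m$ uniform on an interval, and $\pi$ equal to the density of $\nu(t,x)Y$ with respect to $m$.
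\end{Remark}

\subsection{One action in all the coefficients}

In case 2 the source depends on the action, and Theorem \ref{thm:cont} does not apply. We then sample in space as well as in time. This costs a power of $\log(1/\eps)$ at each level.

\begin{Theorem}\label{thm:joint}
Let Assumption \ref{ass:data} hold, with $d=J=1$ and $A$ finite. There is $C=C(A,K,T)$ such that, for every $\eps\in(0,1/3]$, a randomized algorithm computes $\hat V$ with $\E|\hat V-V_0|^2\le\eps^2$ in at most $\eps^{-C\log\log(1/\eps)}$ operations. If $\sigma$ is constant, $\eps^{-C}$ operations suffice.
\end{Theorem}
\begin{proof}
See Section \ref{sec:pfjoint}.
\end{proof}

\section{Application to Markov approximations}\label{sec:markov}
\subsection{Sums of exponentials}

Let $\phi$ be a sum of $n$ exponentials with $|\phi|\le K$ on $[0,T]$. Then \eqref{eq:problem} is a Markov problem in dimension $d+n$, and evaluating $\phi$ takes $O(n)$ operations. In case 1, Theorem \ref{thm:main} gives its value and an $\eps$-optimal control at cost $n\eps^{-C}$. In case 2, Theorem \ref{thm:joint} gives its value at cost $n\eps^{-C\log\log(1/\eps)}$. For these two classes, the dimension that is the obstacle in \cite[Section 4.4]{kt} therefore enters the cost only linearly.

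\subsection{Example: a neuron with reset}

Let $X_0=0$ and $\mathrm dX_t=\alpha_t\d t+\mathrm dW_t$ with $\alpha_t\in[0,1]$, and reset $X$ to $0$ at each event. The intensity and the problem are
\begin{equation}\label{eq:neuron}
\lambda_h(t)=1+\psi\Big(\sum_{t_i<t}\phi(t-t_i)\Big),\qquad V_0=\sup_\alpha\E\Big[X_T-\frac12\int_0^T\alpha_t^2\d t\Big].
\end{equation}
Here $\psi\ge0$ is Lipschitz and $C^1$, with $\psi'>0$. Theorem \ref{thm:main} applies, with $J=1$, $\gamma_1=-x$ and $\nu_1=1$.

Put $t_0=T/2$. We say that a control has \emph{$S$ memory states} if, on $(t_0,T]$, it is a measurable function of the following: an $\mathcal F_{t_0}$-measurable label in $\{1,\dots,S\}$, the position $X_{t_0}$, the initial random numbers, and the increments of $W$ and the event times after $t_0$. This includes every controller that replaces the history by a chain with $S$ states, such as exponential factors stored on a grid. It does not include controllers that store the factors as real numbers. An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

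\begin{Theorem}\label{thm:lower}
Suppose that $\phi\in C^1([0,T])$ is not an exponential polynomial. For every $k\ge1$ there is $c_k>0$ such that, in problem \eqref{eq:neuron}, every control with $S$ memory states has loss at least $c_kS^{-2/k}$. Hence the number of states needed for a loss $\eps$ grows faster than every power of $1/\eps$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:pflower}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:cascade}}\label{sec:pfcascade}

\textit{Step 1: a solution.} Let $v^0=0$ and $v^{k+1}_h=\cS[\int\Phi[v^k](h,\cdot,y)\,m(\mathrm dy)]$. We use the obvious bound
\begin{equation}\label{eq:trivial}
\|\cS[s](t)-\cS[s'](t)\|_\infty\le\int_t^{\bar T}\|s(r)-s'(r)\|_\infty\d r.
\end{equation}
By induction $\|v^k_h(t)\|_\infty\le\bar ve^{2\eta(\bar T-t)}\le\poly$, and Lemma \ref{lem:holder} gives $\|v^k_h(t)\|_\cH\le\poly$. Changing one amplitude of $h$ by $z$ changes $\lambda_h$ by at most $K^3|z|$. So the Lipschitz constant $L_k(t)$ of $v^k_h(t,x)$ in any one amplitude satisfies $L_{k+1}(t)\le\int_t^{\bar T}(2\eta L_k(r)+\poly)\d r$. Hence $L_k\le\poly$ uniformly in $k$. It follows that each source in the iteration is $\kappa$-H\"older in $x$, with constant $\poly$. The iterates are Borel in $h$ by \eqref{eq:trivial}, so the iteration is well defined.

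By \eqref{eq:trivial} again, $\|v^{k+1}-v^k\|_\infty\le\bar v(2\eta\bar T)^k/k!$. The limit, which we call $v$, solves $v_h=\cS[s_h]$ and satisfies $\|s_h(t,\cdot,a)\|_\cH\le\poly$.

\textit{Step 2: verification.} We start from $(0,x_0,\emptyset)$; other starting points are treated in the same way. Fix a control. Let $\tau_0=0$, let $\tau_1,\tau_2,\dots$ be the event times capped at $\bar T$, and let $h_i=H_{\tau_i}$. Let $\bar X^i$ be the jump-free diffusion started from $(\tau_i,X_{\tau_i})$, which equals $X$ on $[\tau_i,\tau_{i+1})$. By (F1) in Appendix \ref{sec:lemmata},
$$Y^i_r=v_{h_i}(r,\bar X^i_r)+\int_{\tau_i}^r(f+s_{h_i})(r',\bar X^i_{r'},\alpha_{r'})\d r'$$
is a continuous supermartingale after $\tau_i$.

At an event, let $q$ be the argument of $G$ in $\Phi[v]$. The process $v_H(\cdot,X)$ jumps by $q_j$, whose mean over $j$ is $\beta\cdot q$. The compensation formula gives $\E\int_0^{\bar T}s_{H_r}(r,X_r,\alpha_r)\d r=\E\sum_{\text{events}}G(q)$. Adding up the increments of $v_H(\cdot,X)$, we find
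\begin{equation}\label{eq:regret}
v_\emptyset(0,x_0)-\text{expected reward}=\sum_i\E\big[Y^i_{\tau_i}-Y^i_{\tau_{i+1}}\big]+\E\sum_{\text{events}}\big[G(q)-\beta\cdot q+c(\beta)\big].
\end{equation}
All terms on the right are nonnegative.

Suppose that on $(\tau_i,\tau_{i+1}]$ the action follows a strategy whose loss in the jump-free problem with source $s_{h_i}$ is $\ell_i$. Continuing that strategy along $\bar X^i$ until $\bar T$, optional stopping gives
\begin{equation}\label{eq:local}
\E\big[Y^i_{\tau_i}-Y^i_{\tau_{i+1}}\big]\le\E\big[\ell_i\one_{\tau_i<\bar T}\big].
\end{equation}
The sources are separable for the norm in \eqref{eq:trivial}, so strategies with $\ell_i\le\delta$ can be chosen measurably in the starting point and the history. With these and $\beta=\nabla G(q)$, the right side of \eqref{eq:regret} is at most $\delta(1+\eta\bar T)$. Thus $v$ is the value function.

Since $c\ge0$ and some response is free, $|v_h|\le\bar v$. Then $|s_h|\le2\bar v$, and Lemma \ref{lem:holder} gives $\|v_h(t)\|_\cH\le C\bar v$.\qed

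\subsection{Proof of Theorem \ref{thm:cont}}\label{sec:pfcont}

\textit{Step 1: a pathwise bound.} Let $s,s'$ be sources, and let $\chi\in W^{1,2}_\infty$ vanish at time $\bar T$. Set
$$w=\cS[s']-\cS[s]-\chi,\qquad R=|s'-s+\partial_t\chi|+|D\chi|+|D^2\chi|.$$
Fix $x$ and let $\omega=(1+|\cdot-x|^2)^{-1/2}$. We claim that, for some $C_1\ge2$ and all $0<|x-x'|\le1$,
\begin{equation}\label{eq:pathwise}
|w(t,x)|+\frac{|w(t,x)-w(t,x')|}{|x-x'|^\kappa}\le\sum_{k\ge0}C_1^{k+1}\|\omega R\|_{L^p(I_k\times\R^d)}.
\end{equation}
Both sides are stable under the mollification in (F1), so we may assume that $\cS[s]$ and $\cS[s']$ are classical solutions. Their Hamiltonians differ by $s'-s$ plus a term that lies between the infimum and the supremum over $a$ of $\mathcal L^a(w+\chi)$. This term equals $\tilde{\mathcal L}(w+\chi)$, where $\tilde{\mathcal L}$ is a measurable convex combination of the $\mathcal L^a$. Therefore
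$$\partial_tw+\tilde{\mathcal L}w=-(s'-s+\partial_t\chi)-\tilde{\mathcal L}\chi,$$
and the right side is bounded by $CR$.

Extend $w$ and $R$ by zero after $\bar T$. Since $|D\omega|+|D^2\omega|\le C\omega$, the function $\omega w$ satisfies the inequality in (F2) with remainder $C\omega R$. Applying \eqref{eq:abp} on successive unit intervals, backwards in time, gives
$$\sup_{I_0\times\R^d}|\omega w|\le\sum_kC^{k+1}\|\omega R\|_{L^p(I_k\times\R^d)}.$$
Now \eqref{eq:ks}, applied to $w$, proves \eqref{eq:pathwise}.

\textit{Step 2: the corrector.} Take $s'=s+\sum_i\xi_i$. Let $\zeta_i$ be a standard mollifier in $x$ of radius $\delta_i^{1/4}$, and set
$$\chi=\sum_i\chi_i,\qquad\chi_i(r)=\zeta_i*\int_r^{\bar T}\xi_i(r')\d r'.$$
The two hypotheses give, at every point,
$$\|\xi_i+\partial_t\chi_i\|_p=\|\xi_i-\zeta_i*\xi_i\|_p\le a_i\delta_i^{\kappa/4},\qquad\|D^j\chi_i\|_p\le Ca_i\delta_i^{1/2}\quad(j=0,1,2).$$
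These functions vanish after $I_{k_i}$. Since $\omega^p$ is integrable, Fubini's theorem yields
$$\big\|\,\|\omega R\|_{L^p(I_k\times\R^d)}\big\|_p\le C\sum_{i:\,k_i\ge k}a_i\delta_i^{\kappa/4}.$$
Taking $L^p(\Omega)$ norms in \eqref{eq:pathwise} gives $\|w(t)\|_\cH\le C\sum_iC_1^{k_i+1}a_i\delta_i^{\kappa/4}$. Also $\|\chi(t)\|_\cH\le C\sum_ia_i\delta_i^{1/2}$, and the theorem follows. The constants do not involve $f$ or $g$, so the proof covers $\cS^0$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

We work with the normalized problem.

\textit{Step 1: the error.} Let $B=C\bar v\ge1$ bound $\|v_h(t)\|_\cH$. We show that, if the constant $\eta$ is small enough,
\begin{equation}\label{eq:error}
\|U_n(h,t)-v_h(t)\|_\cH\le e_n(t):=B\,2^{-n}(4Q)^{\bar T-t}\qquad\text{for all }n,h,t.
\end{equation}
This is clear for $n\le0$. Let $n\ge1$, assume \eqref{eq:error} at lower levels, and fix $(h,t)$. Put
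$$\bar s_l(r,x)=\int\E\,\Phi[U_l](h,r,x,y)\,m(\mathrm dy),$$
which is zero for $l\le0$. By telescoping, on $[t,\bar T)$,
\begin{equation}\label{eq:decomp}
\hat s-s_h=\sum_k\one_{I_k}(\bar s_{n-k-1}-s_h)+\sum_k\sum_{l=1}^{n-k-1}\xi_{k,l},\qquad\xi_{k,l}=\sum_{I\subset I_k}\one_ID_{l,I}-\one_{I_k}(\bar s_l-\bar s_{l-1}).
\end{equation}

Write $i=n-k-l$. For $r\in I_k$ we have $e_l(r)\le2^i(2Q)^{-k}e_n(t)$. We apply Proposition \ref{prop:jump} conditionally on the sampled time and mark, and compare both levels with $\Phi[v]$. Setting $a_{k,i}=C\eta\,2^i(2Q)^{-k}e_n(t)$, we obtain for $r\in I_k$
$$\|(\bar s_{n-k-1}-s_h)(r)\|_\cH\le a_{k,1},\qquad\|D_{l,I}\|_\cH+\|\xi_{k,l}(r)\|_\cH\le a_{k,i}.$$

Since the sampled time is uniform in $I$,
$$\int_I\xi_{k,l}(r,x)\d r=|I|\,\big(D_{l,I}(x)-\E D_{l,I}(x)\big).$$
These $M^i$ variables are independent and centered, and $|I|\le M^{-i}$. An integral over $[r,\bar T]$ is a sum of some of them and of at most one incomplete interval. The Marcinkiewicz--Zygmund inequality therefore gives
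$$\Big\|\int_r^{\bar T}\xi_{k,l}(r',x)\d r'\Big\|_p\le Ca_{k,i}M^{-i/2}.$$

Apply Theorem \ref{thm:cont} to \eqref{eq:decomp}, with $\delta=1$ for the terms of the first sum and $\delta=M^{-i/2}$ for the others. Since $M^{-\kappa/8}\le1/4$,
$$\|\cS[\hat s](t)-v_h(t)\|_\cH\le C\eta\,e_n(t)\sum_{k\ge0}2^{-k}\Big(1+\sum_{i\ge1}2^i4^{-i}\Big)\le C_2\eta\,e_n(t).$$
Here $C_2$ does not depend on $\eta$. Fix $\eta=\min\{1/(2C_2),1/12\}$. The grid error is at most $2^{-n-1}\le e_n(t)/2$, so \eqref{eq:error} follows. The same argument for $\cS^0$, with $s=0$, gives
\begin{equation}\label{eq:S0}
\|\cS^0[\pm(\hat s-s_h)](t)\|_\cH\le e_n(t)/2.
\end{equation}

Choose $n_*=O(\log(1/\eps))$ so that $(1+\bar T)e_{n_*}(0)$ is a sufficiently small multiple of $\eps$. Then $\hat V=U_{n_*}(\emptyset,0)(x_0)$ has the required accuracy, because $p\ge2$.

\textit{Step 2: the cost.} We first check that $|U_n|\le\bar v2^n$ surely. If this holds at lower levels, then $|D_{l,I}|\le3\eta\bar v2^l$, and so $\int\|\hat s(r)\|_\infty\d r\le6\eta\bar v2^n$. By \eqref{eq:trivial}, $|U_n|\le\bar v+6\eta\bar v2^n\le\bar v2^n$.

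For $n\le n_*$, the functions $\hat s$ and $\cS[\hat s]$ are thus bounded by $\poly$. By Lemma \ref{lem:holder}, so is the $C^{2\kappa}$ norm of $\cS[\hat s](t)$. Multilinear interpolation with mesh $\rho$, from nodal values with error $\delta$, then has a $C^\kappa$ error of at most $\poly\rho^\kappa+C\delta\rho^{-\kappa}$. Fix $\rho$ and then $\delta$, both at least $1/\poly$ and the same for all calls, so that this error is at most $2^{-n_*-1}$.

These choices used only the bounds on the suprema. With them, every output is $\poly$-Lipschitz, and hence every $\hat s$ is $\poly$-Lipschitz in $x$. It has at most $CM^{n_*}\le\poly$ time pieces, and the histories have length at most $n_*$. By Lemma \ref{lem:solver}, applied at each node, a call costs $\poly$ operations apart from its recursive calls.

Let $\mathcal C_n$ be the largest total number of calls generated by a call of level at most $n$. Then
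$$\mathcal C_n\le1+4(J+1)\sum_{l=1}^{n-1}M^{n-l}\mathcal C_l,$$
so $\mathcal C_n\le((8J+9)M)^n$ by induction. Thus $\mathcal C_{n_*}\le\poly$, which proves (i).

\textit{Step 3: the controller.} At time $\tau_0=0$ and after each event $\tau_i$, the controller runs $U_{n_*}(h_i,\tau_i)$ with fresh random numbers and keeps the source $\hat s$. Until the next event it follows the feedback of Lemma \ref{lem:solver} for $\hat s$, with $\delta=2^{-n_*}$. The loss of this feedback for the true source satisfies
$$\ell_i\le2^{-n_*}+\cS^0[\hat s-s_{h_i}](\tau_i,X_{\tau_i})+\cS^0[s_{h_i}-\hat s](\tau_i,X_{\tau_i}).$$
The fresh numbers are independent of $(\tau_i,X_{\tau_i},h_i)$. By \eqref{eq:S0}, the mean of $\ell_i$ given this triple is at most $2e_{n_*}(0)$.

At an event, the controller estimates $q$ by $\hat q$ with $J+1$ fresh calls of level $n_*$, and uses $\beta=\nabla G(\hat q)$. This defines a predictable response, since the random numbers are available at time $0$. We have
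$$G(q)-\beta\cdot q+c(\beta)=G(q)-G(\hat q)+\beta\cdot(\hat q-q)\le2|\hat q-q|,$$
whose mean over the fresh numbers is at most $Ce_{n_*}(0)$.

By \eqref{eq:regret} and \eqref{eq:local}, the total loss is at most $C(1+\bar T)e_{n_*}(0)\le\eps/2$. The number of operations is at most $(1+N_T)^2\poly$, and \eqref{eq:tail} gives (ii).\qed

\subsection{Proof of Theorem \ref{thm:joint}}\label{sec:pfjoint}

We work with the normalized problem. After multiplying $x$ by a constant, we have $|\mu|\le C\eta$ and $\vartheta\le\sigma^2/2\le1$, with $\vartheta=\vartheta(K)>0$. Replace $g$ by a periodic $C^3$ spline within $\eps/4$ of it, with the same Lipschitz constant and derivatives bounded by $\poly$. It remains to compute the value within $\eps/4$.

Put $T'=\bar T+1$ and extend $v_h$ by $v_h(t)=(T'-t)g$ on $[\bar T,T']$. We use the heat semigroup $P_r$, the potential $\cG$ and the weighted norms $|\cdot|_{t,z}$ of Lemma \ref{lem:heat}, with a parameter $b$ chosen below.

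\textit{Step 1: a contraction.} For a possibly random family $Z=(Z_h(t,x))_h$, define
$$\|Z\|=\sup_{h,t,z}e^{-2(T'-t)}\big(\E|Z_h|_{t,z}^2\big)^{1/2}.$$
This norm depends only on pointwise second moments. It is invariant under translations in $x$, so $\|P_\delta Z\|\le\|Z\|$. A direct integration shows that
\begin{equation}\label{eq:sup}
\text{if }\ \E|Z_h(r,x)|^2\le e^{4(T'-r)}\ \text{ for all }h,r,x,\ \text{ then }\ \|Z\|\le b^{-1/2}.
\end{equation}

For deterministic $Z$, let $u_h=\cG Z_h$. Let $q^a=\int\Phi[u](h,t,x,a,y)\,m(\mathrm dy)$, with $\lambda_h=0$ after $\bar T$. Define the linear map $\cK Z=(\partial_{xx}u,\partial_xu,(q^a)_{a\in A})$ and the pointwise map
$$\cN(u_2,u_1,q)=\begin{cases}\max_{a\in A}\big\{(\sigma^2/2-1)u_2+\mu u_1+f+q^a\big\},&t\le\bar T,\\ g-(T'-t)g'',&t>\bar T.\end{cases}$$
Lemma \ref{lem:heat} gives $|u_h(t,x)|\le Ce^{2(T'-t)}\|Z\|$, so $\|q^a\|\le C\eta b^{-1/2}\|Z\|$ by \eqref{eq:sup}. With the other bounds of that lemma,
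$$\|\cN(\cK Z)-\cN(\cK Z')\|\le\big[(1-\vartheta)(1+Cb)+C\eta b^{-1/2}\big]\|Z-Z'\|.$$
Fix $b$, and then $\eta$, so that the bracket is at most $1-\vartheta/2$.

\textit{Step 2: the fixed point.} We claim that $v_h=\cG Z^*_h$, where
\begin{equation}\label{eq:reg}
Z^*=\cN(\cK Z^*)\ \text{ a.e.},\qquad\|Z^*\|\le\poly,\qquad\|P_\delta Z^*-Z^*\|\le\poly\,\delta^{\kappa/2}.
\end{equation}
Fix $h$ and mollify $\mu,\sigma,f,s_h$ as in (F1). Let $u$ be the classical solution, extended to $T'$ as above, and let $Z=-\partial_tu-\partial_{xx}u$. Then $u=\cG Z$, and the Bellman equation reads $Z=\cN(\partial_{xx}u,\partial_xu,s_h)$ with the mollified data. Hence
$$|Z|\le(1-\vartheta)|\partial_{xx}u|+C\eta|\partial_xu|+\poly.$$
By Lemma \ref{lem:heat}, $|Z|_{t,z}\le(1-\vartheta/2)|Z|_{t,z}+\poly$. So $|Z|_{t,z}\le\poly$.

For $|x'|\le1$, the differences $Z(\cdot+x')-Z$ and $u(\cdot+x')-u$ satisfy the same pointwise inequality, with last term $\poly|x'|^\kappa(1+|\partial_xu|+|\partial_{xx}u|)$. Here we used the H\"older bound on $s_h$ in Proposition \ref{prop:cascade}. Therefore $|Z(\cdot+x')-Z|_{t,z}\le\poly|x'|^\kappa$. For $|x'|>1$ this follows from the bound on $Z$.

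The same argument for the difference of two mollifications shows that $Z$ converges in each $|\cdot|_{t,z}$ as the mollification is removed. The limit $Z^*_h$ satisfies the equation and both bounds. Averaging the translation bound against the heat kernel gives the last part of \eqref{eq:reg}.

\textit{Step 3: sampling $\cK$.} Let $\delta\in(0,1)$ and $\ell=\log(1+T'/\delta)$. At a point $(h,t,x)$, draw independently $r\in(0,T')$ with density $1/(\ell(r+\delta))$, a standard Gaussian $\zeta$, and $y$ with law $m$. Put $\varsigma=\sqrt{2(r+\delta)}$ and $Z^\sharp(h,x)=Z_h(t+r,x+\varsigma\zeta)$, which is zero if $t+r>T'$. Define
$$\hat\cK Z=\frac\ell2\Big((\zeta^2-1)Z^\sharp(h,x),\ \ \varsigma\zeta Z^\sharp(h,x),\ \ \Big(\varsigma^2\lambda_h\big[Z^\sharp(h\oplus(t,\nu_1),x+\gamma_1)-Z^\sharp(h,x)\big]\Big)_{a\in A}\Big).$$
If $Z$ is random, it is evaluated with fresh random numbers. We claim that
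\begin{equation}\label{eq:Khat}
\E\hat\cK Z=\cK P_\delta\E Z,\qquad\|\hat\cK Z\|\le C\ell\|Z\|.
\end{equation}
The identity follows from $\E[\frac\ell2\varsigma^2Z^\sharp(h,x)]=\cG P_\delta\E Z_h(t,x)$ by differentiating the Gaussian density.

For the first two coordinates, a change of variables and \eqref{eq:weight} bound $\E|\cdot|^2_{t,z}$ by
$$C\ell^2\,\E\big[(1+\zeta^4+\varsigma^4)e^{-2r+2b\varsigma|\zeta|}\big]\,\E|Z_h|_{t,z}^2\le C\ell^2\,\E|Z_h|^2_{t,z}.$$
For the other coordinates, the heat kernel satisfies $(r+\delta)p_{r+\delta}(x')\le Ce^{2r-2b|x'|}$. So for every history $h'$ and every point $z$,
\begin{equation}\label{eq:point}
\E\big|\ell\varsigma^2Z^\sharp(h',z)\big|^2\le C\ell\,\E|Z_{h'}|^2_{t,z}\le C\ell\,e^{4(T'-t)}\|Z\|^2.
\end{equation}
Together with \eqref{eq:sup}, this proves \eqref{eq:Khat}.

\textit{Step 4: the recursion.} Let $M$ now be an integer to be chosen. Set $Z_0=0$ and, at any given point,
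$$Z_n=\cN\Big(\sum_{l=1}^{n-1}\big[\text{average of $M^{n-l}$ independent copies of }\hat\cK(Z_l-Z_{l-1})\big]\Big).$$
The argument of $\cN$ has mean $\cK P_\delta\E Z_{n-1}$. We bound its fluctuation by \eqref{eq:Khat} and its bias by Step 1 and \eqref{eq:reg}. For $e_n=\|Z_n-Z^*\|$ this gives
$$e_n\le(1-\vartheta/2)e_{n-1}+\poly\delta^{\kappa/2}+C\ell\sum_{l=1}^{n-1}M^{-(n-l)/2}(e_l+e_{l-1}).$$

Let $\rho=1-\vartheta/4$, and let $B\in[1,\poly]$ bound $\|Z^*\|$. We make three choices in turn. First take $n_*=O(\log(1/\eps))$ so that $e^{2T'}B\rho^{n_*}$ is a sufficiently small multiple of $\eps$. Then take $\delta\ge1/\poly$ so that the middle term is at most $\vartheta\rho^{n_*}/8$. Finally take $M=\lceil C\ell^2\rceil$ with $C$ large. If $e_l\le B\rho^l$ for $l<n$, the last term is then at most $\vartheta B\rho^{n-1}/8$. By induction, $e_n\le B\rho^n$ for $n\le n_*$.

The algorithm returns the average of $\poly$ independent copies of $\frac\ell2\varsigma^2Z^\sharp_{n_*}(\emptyset,x_0)$ at $t=0$. Its bias is at most $Ce^{2T'}B\rho^{n_*}$, and each copy has variance at most $\poly$ by \eqref{eq:point}. So the root mean square error is at most $\eps/4$. Counting calls as in Section \ref{sec:pfmain} gives the cost $(CM)^{n_*}\poly$. Since $\ell=O(\log(1/\eps))$, this is at most $\eps^{-C\log\log(1/\eps)}$.

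If $\sigma$ is constant, scale $x$ so that $\sigma^2/2=1$. The first coordinate of $\cK$ is then not needed. Draw $r$ with a density $\varrho(r)$ proportional to $(r+\delta)^{-1/2}e^{-r}$, and replace $\ell/2$ by $1/(\varsigma^2\varrho(r))$. The two computations of Step 3 now use the bounds
$$\int_0^{T'}\frac{\E[\zeta^2e^{-2r+2b\varsigma|\zeta|}]}{\varsigma^2\varrho(r)}\d r\le C,\qquad\frac{p_{r+\delta}(x')}{\varrho(r)}\le Ce^{2r-2b|x'|},$$
where the expectation is over $\zeta$. They give $\|\hat\cK Z\|\le C\|Z\|$. So $M$ is a constant and the cost is $\poly$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

In this proof, $c>0$ is a constant that may depend on $k,\phi,\psi,T$.

\textit{Step 1: the loss.} The events depend on neither $W$ nor the control. Let $\Gamma_h(t)=\exp(-\int_t^T\lambda_h(r)\d r)$ be the probability of no further event after $t$. Since $X_T$ is the increment of $\int\alpha\d t+W$ since the last event, $\E X_T=\E\int_0^T\alpha_t\Gamma_{H_t}(t)\d t$. So the loss of $\alpha$ is
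$$\tfrac12\,\E\int_0^T\big(\alpha_t-\Gamma_{H_t}(t)\big)^2\d t.$$

\textit{Step 2: histories that must be told apart.} We use the classical argument on translates, which goes back to Kronecker and Levi-Civita. Suppose that the functions $\phi'(\cdot-r)$ on $(t_0,T)$, for $0<r<t_0$, span a finite-dimensional space. The functions $\phi'*\zeta$, for $\zeta\in C_c^\infty(0,t_0)$, form a subspace of it that is stable under differentiation. So one nonzero differential operator with constant coefficients annihilates them all. It then annihilates $\phi'$, as a distribution, on each interval $(t-t_0,t)$ with $t_0<t<T$. These intervals cover $(0,T)$, so $\phi$ is an exponential polynomial, a contradiction.

We may therefore pick $t_1<\dots<t_k$ in $(0,t_0)$ with linearly independent $\phi'(\cdot-t_i)$. Identify a history with its vector of times. The map $h\mapsto\Gamma_h\in L^2(t_0,T)$ is $C^1$, and
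$$\partial_{t_i}\Gamma_h(t)=\Gamma_h(t)\int_t^T\psi'\Big(\sum_j\phi(r-t_j)\Big)\phi'(r-t_i)\d r.$$
As $\psi'>0$, these derivatives are linearly independent. So $\|\Gamma_h-\Gamma_{h'}\|_{L^2}\ge c|h-h'|$ on a small closed cube $D$ around $(t_1,\dots,t_k)$. Comparing volumes, we obtain the following: given any $S$ curves, for at least half of the $h\in D$ the function $\Gamma_h$ is at distance at least $cS^{-1/k}$ from all of them.

\textit{Step 3: conclusion.} Let $\mathbb Q$ be the Girsanov measure under which $\tilde W=W+\int_0^{\cdot\wedge t_0}\alpha\d t$ is a Brownian motion. Under $\mathbb Q$, the process $\tilde W$, the measure $\Pi$ and the initial random numbers are independent, and $\Pi$ keeps its law.

Consider the set where exactly $k$ events occur in $[0,T]$, with times $h\in D$. On this set, $X_{t_0}$ is the increment of $\tilde W$ from the last event to $t_0$. So $(h,X_{t_0})$ has a density at least $c$ on $D\times[0,1]$, independently of the initial random numbers and of the increments of $W$ after $t_0$. Given these variables and $X_{t_0}$, the control on $(t_0,T]$ is one of $S$ curves. By Step 2,
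$$\E^{\mathbb Q}\|\alpha-\Gamma_H\|_{L^2(t_0,T)}\ge cS^{-1/k}.$$
Since $\E[(\mathrm d\mathbb Q/\mathrm d\PP)^2]\le e^T$, the Cauchy--Schwarz inequality and Step 1 finish the proof.\qed

\appendix
\section{Technical lemmata}\label{sec:lemmata}

Let $\mathcal L^a=\frac12\operatorname{tr}(\sigma\sigma^\top D^2)+\mu\cdot D$, with coefficients evaluated at $(t,x,a)$. We use two classical facts.

\medskip\noindent\textbf{(F1)} Suppose that the uniformly elliptic data $\mu,\sigma,f,s$ are smooth in $(t,x)$ with bounded derivatives, and that $g\in C^3_b$. Then $\cS[s]\in C^{1,2}_b([0,\bar T]\times\R^d)$, and it solves
$$\partial_tu+\sup_{a\in A}\{\mathcal L^au+f+s\}=0,\qquad u(\bar T)=g.$$
This is the Evans--Krylov theorem together with verification, see \cite[Chapter IV]{fs}.

Our data can be mollified in $(t,x)$. Then $\mu,\sigma,f,g$ converge uniformly, and a source converges in the norm $\int\|\cdot\|_\infty\d r$. So the expected rewards converge uniformly over controls and starting points. By It\^o's formula and this limit, for every source and every control,
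$$\cS[s](r,\bar X_r)+\int_t^r(f+s)(r',\bar X_{r'},\alpha_{r'})\d r'$$
is a continuous supermartingale.

\medskip\noindent\textbf{(F2)} Let $\mathfrak a$ be a measurable symmetric matrix field with eigenvalues in $[1/K',K']$. Let $w\in W^{1,2}_\infty((0,1)\times\R^d)$ satisfy
$$|\partial_tw+\operatorname{tr}(\mathfrak aD^2w)|\le K'(|Dw|+|w|)+R\quad\text{a.e.}$$
There are $C$ and $\kappa\in(0,1/2]$, depending only on $d$ and $K'$, such that, for $|x-x'|\le1$ and $O=(0,1)\times B(x,3)$,
\begin{align}
\sup|w|&\le C\big(\sup|w(1,\cdot)|+\|R\|_{L^p((0,1)\times\R^d)}\big),\label{eq:abp}\\
|w(0,x)-w(0,x')|&\le C|x-x'|^{2\kappa}\big(\sup\nolimits_O|w|+\|R\|_{L^p(O)}\big).\label{eq:ks}
\end{align}
These are the estimates of Krylov \cite[Chapter 2]{k80} and of Krylov and Safonov \cite{ks}; see also \cite[Chapters 3 and 4]{k87}. We use them with a constant $K'$ that depends only on $d$ and $K$.

\begin{Lemma}\label{lem:holder}
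Let $s$ be a source, $u=\cS[s]$ and $B=1+\|u\|_\infty+\|f\|_\infty+\|s\|_\infty$. Then $|u(t,x)-u(t,x')|\le CB|x-x'|^{2\kappa}$.
\end{Lemma}
\begin{proof}
We may assume $|x-x'|\le1$ and, by (F1), that $u$ is a classical solution. It then satisfies the inequality in (F2), without the term $|w|$ and with $R=B$. If $\bar T-t\ge1$, apply \eqref{eq:ks}.

Otherwise let $\rho^2=\bar T-t$. As $g$ is Lipschitz, $|u-g|\le CB\rho$ on $[t,\bar T]\times\R^d$. This settles the case $|x-x'|\ge\rho$. For $|x-x'|<\rho$, apply \eqref{eq:ks} to $u(t+\rho^2\,\cdot,x+\rho\,\cdot)-g(x)$. It gives the bound $CB\rho(|x-x'|/\rho)^{2\kappa}\le CB|x-x'|^{2\kappa}$.
\end{proof}

\begin{Lemma}\label{lem:solver}
Let $s(r,x)$ be a source that is piecewise constant in time with at most $\poly$ given pieces, bounded by $\poly$, $\poly$-Lipschitz in $x$, and evaluated in $\poly$ operations. Let $\delta\ge1/\poly$. With $\poly$ operations one can compute $\cS[s](t,x)$ within $\delta$, and run a feedback from $(t,x)$ whose loss in the jump-free problem is at most $\delta$.
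\end{Lemma}
\begin{proof}
Undo the change of variables of Lemma \ref{lem:norm}, so that the horizon is $T$. Put $s=0$ after $T$ and $s^\rho(r,x)=\rho^{-1}\int_r^{r+\rho}s(r',x)\d r'$. By Fubini's theorem and $\E|\bar X_r-\bar X_{r'}|\le C|r-r'|^{1/2}$, replacing $s$ by $s^\rho$ changes every expected reward by at most $\poly\sqrt\rho$. This is at most $\delta$ for some $\rho\ge1/\poly$. The function $s^\rho$ can be evaluated exactly and is $\poly$-Lipschitz in $(r,x)$.

For bounded data that are Lipschitz in $(r,x)$, uniformly in $a$, Krylov \cite{k99} proved that restricting to controls constant on a time grid of step $\tau$ loses at most $C\tau^{1/6}$. We apply this after dividing the rewards by $\poly$. The loss is then at most $\delta$ for some $\tau\ge1/\poly$. If $A$ is a cube, it can be replaced by a net of $\poly$ points at the same price.

The value functions of the resulting discrete-time problem are $\poly$-Lipschitz. For each time step and each action, take the Euler scheme with $n$ substeps. Replace each Gaussian increment by a scaled binomial variable within $n^{-2}$ of it in $L^2$, and round each position to a periodic grid with mesh of order $n^{-2}$. The strong error is at most $Cn^{-1/2}$. The transition matrix and the expected reward of this chain are obtained exactly by matrix products.

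With a suitable $n\le\poly$, each step of backward induction thus adds an error of at most $\delta\tau^2$. So all action values are known within $C\delta\tau$, and the greedy feedback loses at most $C\delta$. It remains to replace $\delta$ by $\delta/C$.
\end{proof}

\begin{Lemma}\label{lem:heat}
Let $P_r$ be convolution on $\R$ with the centered Gaussian density $p_r$ of variance $2r$, and let $\cG Z(t)=\int_t^{T'}P_{r-t}Z(r)\d r$. For $0<b\le1/4$, put
$$\omega(r,x)=\frac{e^{r-t}}{\cosh(b(x-z))},\qquad|Z|_{t,z}=\|\omega Z\|_{L^2((t,T')\times\R)}.$$
Then $u=\cG Z$ satisfies, with an absolute constant $C$,
$$|u(t,z)|+|u|_{t,z}+|\partial_xu|_{t,z}\le C|Z|_{t,z},\qquad|\partial_{xx}u|_{t,z}\le(1+Cb)|Z|_{t,z}.$$
\end{Lemma}
\begin{proof}
By density, let $Z$ be smooth with compact support. The bound on $u(t,z)$ follows from the Cauchy--Schwarz inequality, since $\iint p_r(x)^2e^{-2r+2b|x|}\d x\d r\le C$. The next two follow from Young's inequality, because
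\begin{equation}\label{eq:weight}
\omega(r,x)\le e^{-r'+b|x'|}\,\omega(r+r',x+x')
\end{equation}
and $\iint(p_r+|\partial_xp_r|)e^{-r+b|x|}\d x\d r\le C$.

For the last bound, let $w=\omega u$ and $E=2\,\partial_x\omega\,\partial_xu+u\,\partial_{xx}\omega$, so that $\|E\|_{L^2}\le Cb|Z|_{t,z}$. Then
$$\partial_rw+\partial_{xx}w-w=-\omega Z+E,\qquad w(T')=0.$$
Multiply by $\partial_{xx}w$ and integrate over $(t,T')\times\R$. The first and third terms contribute $\frac12\|\partial_xw(t)\|_{L^2}^2$ and $\|\partial_xw\|^2_{L^2}$, which are nonnegative. Hence $\|\partial_{xx}w\|_{L^2}\le(1+Cb)|Z|_{t,z}$. We conclude with $\omega\,\partial_{xx}u=\partial_{xx}w-E$.
\end{proof}

\section{Proofs of other results}\label{sec:other}

\subsection{Proof of Lemma \ref{lem:norm}}\label{sec:pfnorm}

Replace $\psi$ by $\psi\wedge\Lambda$. Compose all data, in each coordinate of $x$, with the $4R$-periodic triangular wave that equals the identity on $[-R,R]$. This does not increase the Lipschitz constants, and the new $f,g$ are bounded by $CR$.

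Run both models with the same control or the same feedback rule. They coincide outside the set $E$ where, in the original model, $K+K^3N_T>\Lambda$ or $\sup_t|X_t|>R$. By Assumption \ref{ass:data}(iii),
$$\sup_t|X_t|\le|x_0|+KN_T+2(N_T+1)\sup_t\Big|\int_0^t\mu\d r+\int_0^t\sigma\d W\Big|.$$
With \eqref{eq:tail}, this gives $\E\sup_t|X_t|^2\le C$ and $\PP[E]\le Ce^{-\Lambda/C}+CR^{-2}$. The bound \eqref{eq:tail} holds in both models, so the expected rewards differ by at most $C\,\PP[E]^{1/2}+CR\,\PP[E]$. This is at most $\eps/4$ for $R=C/\eps$ and $\Lambda=C\log(1/\eps)$, with $C$ large. An error or a loss of $\eps/2$ in the new model is then at most $\eps$ in the original one.

The new $\lambda_h$ and its Lipschitz constant are at most $3K^2\Lambda$. Set $L=3K^2\Lambda/\eta^2$, and use the variables $(Lt,\sqrt L\,x)$. The horizon becomes $\bar T=LT$. The intensity and $f$ are divided by $L$, and $\mu$ is divided by $\sqrt L$. The values of $\sigma$ and the Lipschitz constants of the $\gamma_j$ are unchanged, and the other Lipschitz constants do not increase. This gives (a), (b) and (c).\qed

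\subsection{Proof of Proposition \ref{prop:jump}}\label{sec:pfjump}

Let $q(x)$ and $q(x)+\delta(x)$ be the arguments of $G$ in $\Phi[v]$ and in $\Phi[U]$. The histories involved do not depend on $x$, and $x\mapsto x+\gamma_j$ is $(1+K)$-Lipschitz. Hence $\|\delta\|_\cH\le Ce$.

Let $F=G(q+\delta)-G(q)$. If $J=1$, then $F=\delta$. If $J\ge2$, then $\|q\|_\cH\le C$ by Proposition \ref{prop:cascade} and Lemma \ref{lem:norm}(c). Since $G$ and $\nabla G$ are Lipschitz,
$$|F(x)|\le|\delta(x)|,\qquad|F(x)-F(x')|\le|\delta(x)-\delta(x')|+K|q(x)-q(x')|\,|\delta(x')|.$$
As $q$ is deterministic, $\|F\|_\cH\le Ce$ in both cases. It remains to multiply by $\lambda_h$ and to use Lemma \ref{lem:norm}(b).\qed

\end{document}
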